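\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{An Anderson theorem for the intrinsic mean\\ on products of spheres and real projective spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}
\begin{minipage}{12cm}
\centerline{\bf Abstract}
The location parameter $\mu$ of the geodesic Normal distribution is usually called its intrinsic mean. For an anisotropic concentration matrix, however, symmetry shows only that $\mu$ is a critical point of the expected squared distance. We prove that it is the unique global minimizer, for every positive definite concentration matrix, on every product of Euclidean spaces, round spheres and real projective spaces. This follows from an analogue of Anderson's theorem on these manifolds: if the upper level sets of a density with finite variance are convex and symmetric in normal coordinates at $\mu$, then $\mu$ is an intrinsic mean, and it is the only one unless the marginal on some compact factor is uniform. No bound on the support or on the concentration is needed. Counterexamples show that the conclusion fails for star-shaped level sets, for every power $p>2$ of the distance, and for some geodesic Normal distributions on flat tori of dimension at least twelve. Consequences for the maximum entropy property and for estimation are derived.
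\end{minipage}
\end{center}

\bigskip
Directions, axes, rotations, rigid motions and lists of angles take their values in products of spheres, real projective spaces and Euclidean spaces. The intrinsic (or Fréchet) means of a random variable $Y$ on such a manifold are the minimizers of
$$
F(x)=E[d_G(x,Y)^2],
$$
where $d_G$ is the geodesic distance. On a compact manifold $F$ is not convex, unless it is constant. It may have several local minima, and a centre of symmetry of the distribution need not be one of its global minima.

In a Euclidean space, a standard condition for a point $\mu$ to be the centre of a distribution is the one used by Anderson \cite{And55}. It makes sense on a manifold once the density is read in normal coordinates at $\mu$. We ask that every upper level set of the density be
\begin{itemize}
\item[(i)] symmetric with respect to the origin,
\item[(ii)] convex,
\end{itemize}
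and we then call the distribution {\em symmetric unimodal} about $\mu$. The main example is the geodesic Normal distribution $gN(\mu,\Gamma)$ of Pennec \cite{Pen06}, whose density is proportional to $\exp(-v^T\Gamma v/2)$ in these coordinates.

This distribution was introduced as the one of maximal entropy for a given mean and covariance. The constraint used in its derivation is the first order condition $\nabla F(\mu)=0$. The parameter $\mu$ has since been identified with the intrinsic mean, for instance in Section~1 of Coeurjolly and Le Bihan \cite{CLB12}. On the circle, which is their subject, they justify the identification by a theorem of Kaziska and Srivastava \cite{KS08}. On spheres of higher dimension, the criteria we know of require a concentrated or an isotropic distribution (see Section~\ref{sec-main}), and a general $gN(\mu,\Gamma)$ is neither. The question matters for estimation, because the intrinsic sample mean approaches the set of {\em global} minimizers of $F$.

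Our main result is that conditions (i) and (ii) suffice. On every product of Euclidean spaces, round spheres and real projective spaces, a symmetric unimodal distribution with finite variance has its centre as an intrinsic mean. Uniqueness fails only when the marginal on a compact factor is exactly uniform. In particular, $\mu$ is the intrinsic mean of $gN(\mu,\Gamma)$ for every positive definite $\Gamma$. This cannot be a formal consequence of symmetry: we show that it is false on some flat tori, and that it is false on spheres when $d_G^2$ is replaced by any higher power of $d_G$.

Section~\ref{sec-def} gives the definitions. Section~\ref{sec-main} states the main theorem, compares it with earlier work and reduces it to a single factor. The sphere is treated in Section~\ref{sec-sphere}, and the real projective space in Section~\ref{sec-proj}. Section~\ref{sec-ex} contains the counterexamples, and Section~\ref{sec-est} the statistical consequences.

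\section{Symmetric unimodal distributions through the tangent space}\label{sec-def}

Let $\M$ be a complete connected Riemannian manifold and let $\mu\in\M$. We denote by $D\subset T_\mu\M$ the open injectivity domain. The map $\exp_\mu$ is a diffeomorphism from $D$ onto the complement of the cut locus of $\mu$, a set of full measure. Its inverse is denoted by $\Log_\mu$, and the Riemannian measure is written $d\M(y)=J(v)\,dv$ with $v=\Log_\mu y$.

A distribution is {\em symmetric unimodal about $\mu$} if it has a density $q(\Log_\mu y)$ with respect to $d\M$ such that, for every $c>0$, the set $\{v\in D:q(v)>c\}$ is convex and invariant under $v\mapsto -v$. For a positive definite matrix $\Gamma$, the distribution $gN(\mu,\Gamma)$ is given by
$$
q(v)=k^{-1}\exp\left(-\frac{v^T\Gamma v}2\right),\qquad k=\int_D \exp\left(-\frac{v^T\Gamma v}2\right)J(v)\,dv .
$$
It is symmetric unimodal whenever $D$ is convex and symmetric.

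\paragraph{The case of a product of model spaces}
By a {\em model space} we mean $\R^n$, the sphere $\Sp^n$ or the real projective space $\RP^n=\Sp^n/\{\pm1\}$, for $n\geq1$, with any constant multiple of its standard metric. Riemannian products of model spaces include rectangular tori, cylinders and polyspheres. They also include the rotation group $SO(3)\simeq\RP^3$ and the space $SO(3)\times\R^3$ of rigid motions.

For the unit sphere and its quotient, $D$ is the ball of radius $\pi$ and $\pi/2$ respectively, and
$$
J(v)=\left(\frac{\sin r}{r}\right)^{n-1},\qquad r=|v|.
$$
The function $\log(\sin r/r)$ is decreasing and concave on $[0,\pi)$. Hence $J\mathbf 1_D$ is even and log-concave for every model space. On a product, $D$ and $J$ are the products of those of the factors.

\paragraph{Two properties of log-concave functions}
We use Prékopa's theorem \cite{Pre73}, which says that marginals and convolutions of log-concave functions are log-concave. An even log-concave function of one variable is nonincreasing on $[0,\infty)$. A smooth, even, log-concave function $q$ on $\R^n$ therefore has the following properties.
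\begin{itemize}
\item[(A)] $v\cdot\nabla q(v)\leq0$ for all $v$.
\item[(B)] Let $B$ be a ball centred at the origin in a linear subspace, with its Lebesgue measure, and let $b$ be orthogonal to this subspace. Then $\sigma\mapsto\int_B q(\sigma b+z)\,dz$ is nonincreasing on $[0,\infty)$.
\end{itemize}
Property (B) is also a special case of Anderson's inequality \cite{And55}.

\section{Intrinsic mean of a symmetric unimodal distribution}\label{sec-main}

\begin{theorem}\label{thm-main}
Let $\M=\M_1\times\dots\times\M_m$ be a Riemannian product of model spaces and let $\mu=(\mu_1,\dots,\mu_m)\in\M$.\\
$(i)$ Let $Y=(Y^{(1)},\dots,Y^{(m)})$ be symmetric unimodal about $\mu$, with $E[d_G(\mu,Y)^2]<\infty$. Then the set of intrinsic means of $Y$ is $I_1\times\dots\times I_m$, where $I_j=\M_j$ if $\M_j$ is compact and $Y^{(j)}$ is uniform, and $I_j=\{\mu_j\}$ otherwise.\\
$(ii)$ For every positive definite matrix $\Gamma$, the point $\mu$ is the unique intrinsic mean of $gN(\mu,\Gamma)$.
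\end{theorem}

The components $Y^{(j)}$ need not be independent, and $\Gamma$ need not be block diagonal.

Earlier sufficient conditions are of four kinds. The first uses the convexity of $F$ on simply connected manifolds of nonpositive curvature; see \cite{SHBV18} for geodesic Normal distributions. The second uses concentration. The support is confined to a small ball in \cite{Kar77,Ken90,Afs11}, and Said and Manton \cite{SM19} treat Gibbs distributions at low temperature. The third uses isotropy: the density is a decreasing function of $d_G(\mu,\cdot)$, as in the work of Le \cite{Le98} and of McCormack and Hoff \cite{MH23}. The fourth is specific to the circle \cite{KS08,Cha13,HH15}. Theorem~\ref{thm-main} is thus known for products of circles and Euclidean spaces, and for isotropic densities on one factor. To our knowledge, $(ii)$ is new even on $\Sp^2$.

For a compact model space, a point $x$ and a bounded function $q$ on $T_\mu\M$, we set
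$$
\Delta_x(q):=\int_D\left(d_G(x,\exp_\mu v)^2-|v|^2\right)q(v)J(v)\,dv .
$$
By homogeneity $\Delta_x(1)=0$. The heart of the matter is the following inequality, proved in Sections~\ref{sec-sphere} and~\ref{sec-proj}.

\begin{proposition}\label{prop-one}
Let $\M$ be $\Sp^n$ or $\RP^n$, $n\geq1$. Let $q$ be bounded, even and log-concave on $T_\mu\M$, and let $x\neq\mu$. Then $\Delta_x(q)\geq0$, with equality only if $q$ is almost everywhere constant on $D$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
$(i)$ We have $F(x)=\sum_jF_j(x_j)$, where $F_j(x_j)=E[d_G(x_j,Y^{(j)})^2]$, so each factor may be treated separately. If $\M_j$ is Euclidean, then $E[Y^{(j)}]=\mu_j$ by symmetry, and $I_j=\{\mu_j\}$.

Suppose that $\M_j$ is compact, and let $K_c=\{q>c\}$. The density of $Y^{(j)}$ with respect to $d\M_j$ is $\int_0^\infty q_{j,c}\,dc$, where
$$
q_{j,c}(v_j)=\int \mathbf 1_{K_c}(v)\prod_{i\neq j}J_i(v_i)\,dv_i .
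$$
We may discard the sets $K_c$ with empty interior. The others are bounded. Indeed, an unbounded one would contain a neighbourhood of constant width of a line in the Euclidean directions, and would have infinite measure. By Prékopa's theorem, $q_{j,c}$ is bounded, even and log-concave. For $x_j\neq\mu_j$, Proposition~\ref{prop-one} gives
$$
F_j(x_j)-F_j(\mu_j)=\int_0^\infty\Delta_{x_j}(q_{j,c})\,dc\geq0 .
$$
Equality forces almost every $q_{j,c}$ to be almost everywhere constant on the injectivity domain, so that $Y^{(j)}$ is uniform. In that case $F_j$ is constant.

$(ii)$ For small $\varepsilon>0$, the function $e^{\varepsilon|v_j|^2}\exp(-v^T\Gamma v/2)$ is still log-concave. The density of $Y^{(j)}$ is thus the product of $e^{-\varepsilon|v_j|^2}$ and an even log-concave function. It is not constant, and $(i)$ applies.
\end{proof}

\subsubsection*{Reduction to smooth functions}

\begin{lemma}\label{lem-smooth}
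Fix $x$. Suppose that there are an open cone $C$ of full measure and a function $e\geq0$ on $D$, positive and lower semicontinuous on $D\cap C$, such that
\begin{equation}\label{eq-goal}
\Delta_x(q)\geq\int_D e(v)\,\big(-v\cdot\nabla q(v)\big)\,dv
\end{equation}
for all smooth, even, log-concave $q$. Then Proposition~\ref{prop-one} holds for this $x$.
\end{lemma}

\begin{proof}
Let $q$ be bounded, even and log-concave, and let $q_\varepsilon$ be its convolution with the $\mathcal N(0,\varepsilon I)$ density. Then $q_\varepsilon$ is smooth, even and log-concave, and $q_\varepsilon\to q$ in $L^1(D)$. By (A), $\Delta_x(q)=\lim\Delta_x(q_\varepsilon)\geq0$.

Suppose that $\Delta_x(q)=0$. A nonnegative test function $\chi$ supported in $D\cap C$ is bounded by a multiple of $e$. By (\ref{eq-goal}),
$$
\int q\;\mathrm{div}(\chi v)\,dv=\lim_{\varepsilon\to0}\int\chi\,(-v\cdot\nabla q_\varepsilon)\,dv=0 .
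$$
So the radial derivative of $q$ vanishes on $D\cap C$ in the sense of distributions, and $q$ is constant along almost every ray of $D$. If $q$ is not almost everywhere zero, the origin is interior to $\{q>0\}$ and $q$ is continuous there. Then $q=q(0)$ almost everywhere on $D$.
\end{proof}

\subsubsection*{The function $r/\sin r$}

From now on, by scaling, $\Sp^n$ is the unit sphere of $\R^{n+1}$ and $\RP^n$ is its quotient. We define $\psi$ on $(-1,1]$ by $\psi(\cos r)=r/\sin r$. Thus $-\psi$ is the derivative of $\frac12\arccos^2$, and
$$
\Log_\mu y=\psi(\mu\cdot y)\,\big(y-(\mu\cdot y)\mu\big).
$$

\begin{lemma}\label{lem-psi}
The function $\psi$ is positive and decreasing, and $(1-c^2)\psi'(c)=c\psi(c)-1$. The ratio $\psi''/\psi$ is strictly decreasing. On $[0,1]$ we have $|\psi'|\leq\frac2\pi\psi$.
\end{lemma}

\begin{proof}
The differential equation follows from $\psi(c)=\arccos c/\sqrt{1-c^2}$. Let $m_j(c)=\int_0^\infty(\cosh z+c)^{-j}dz$. The substitution $\tanh(z/2)$ gives $\psi=m_1$, so that $\psi'=-m_2$ and $\psi''=2m_3$. By Hölder's inequality, $m_2^2\leq m_1m_3$ and $m_2m_3\leq m_1m_4$. Therefore
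$$
\left(\frac{m_3}{m_1}\right)'=\frac{m_2m_3-3m_1m_4}{m_1^2}<0,\qquad
\left(\frac{m_2}{m_1}\right)'=\frac{m_2^2-2m_1m_3}{m_1^2}<0 .
$$
Finally, $|\psi'(0)|/\psi(0)=2/\pi$.
\end{proof}

\section{The case of the sphere}\label{sec-sphere}

In this section $n\geq2$. The circle is a rescaled copy of $\RP^1$ and is covered by Section~\ref{sec-proj}. We decompose the sphere into the orbits of the rotations which carry $\mu$ towards $x$. Each orbit is a circle, on which the density is in general neither symmetric nor unimodal. We show that, when $d_G(\mu,x)\leq\pi/2$, each orbit nevertheless contributes a nonnegative amount to the symmetrized form of $\Delta_x(q)$.

\subsection{Preliminary and notation}

Fix a unit vector $a\perp\mu$ and let $x_s=\cos s\,\mu+\sin s\,a$. Almost every point of $\Sp^n$ can be written uniquely as
$$
y=\lambda(\cos\varphi\,\mu+\sin\varphi\,a)+\eta\,b,\qquad \lambda=\sqrt{1-\eta^2},
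$$
where $\eta\in(0,1)$, $\varphi\in\R/2\pi\Z$ and $b$ is a unit vector orthogonal to $\mu$ and $a$. In these coordinates $d\M=\eta^{n-2}\,d\eta\,db\,d\varphi$, where $db$ is the counting measure if $n=2$.

For fixed $\eta$, define the smooth periodic functions
$$
u(\varphi)=\tfrac12\arccos^2(\lambda\cos\varphi),\qquad
t(\varphi)=\lambda\sin\varphi\;\psi(\lambda\cos\varphi),\qquad
\rho(\varphi)=\eta\,\psi(\lambda\cos\varphi).
$$
Then $\Log_\mu y=t\,a+\rho\,b$, $d_G(x_s,y)^2=2u(\varphi-s)$ and $u'=t$. The differential equation of Lemma~\ref{lem-psi} gives
\begin{equation}\label{eq-ode}
t'=1+\eta^2\psi'(\lambda\cos\varphi),\qquad t''=-Vt,\qquad V(\varphi):=\eta^2\,\frac{\psi''}{\psi}(\lambda\cos\varphi).
\end{equation}
By the same lemma, $V$ is strictly increasing on $[0,\pi]$. For $0<s\leq\pi/2$ we set
\begin{equation}\label{eq-W}
W(\varphi):=\int_{-s}^s(s-|\tau|)\,t(\varphi+\tau)\,d\tau,\qquad\mbox{so that}\qquad W'(\varphi)=u(\varphi+s)+u(\varphi-s)-2u(\varphi).
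\end{equation}
The function $W$ is odd and periodic, so it vanishes at $0$ and $\pi$. The function $t$ is positive on $(0,\pi)$ and has simple zeros at both ends. Hence $\kappa:=W/t$ is smooth on $[0,\pi]$.

\begin{lemma}\label{lem-mono}
For $0<s\leq\pi/2$ and $0<\varphi<\pi$, we have\\
$(i)$ $\kappa'(\varphi)<0$,\\
$(ii)$ $(\kappa\rho)'(\varphi)\geq0$.
\end{lemma}

\begin{proof}
$(i)$ We use a Wronskian comparison of Sturm type. Let $T(\tau)=(s-\mathrm{dist}(\tau,2\pi\Z))_+$ and $K(\alpha,\beta)=T(\alpha-\beta)-T(\alpha+\beta)$. On $[0,\pi]^2$ we have $\mathrm{dist}(\alpha+\beta,2\pi\Z)\geq|\alpha-\beta|$. So $K$ is symmetric and nonnegative there, and it is positive near $(\varphi,\varphi)$. Since $t$ and $t''=-Vt$ are odd,
$$
W(\alpha)=\int_0^\pi K(\alpha,\beta)t(\beta)\,d\beta,\qquad W''(\alpha)=-\int_0^\pi K(\alpha,\beta)V(\beta)t(\beta)\,d\beta .
$$
The function $t^2\kappa'=W't-Wt'$ vanishes at $0$ and has derivative $W''t-Wt''$. Hence
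$$
t(\varphi)^2\kappa'(\varphi)=\int_0^\varphi\!\!\int_0^\pi K(\alpha,\beta)\big(V(\alpha)-V(\beta)\big)t(\alpha)t(\beta)\,d\beta\,d\alpha .
$$
The integral over $[0,\varphi]^2$ is zero by antisymmetry. On the remaining rectangle $\alpha<\varphi<\beta$, so $V(\alpha)<V(\beta)$ and the integral is negative.

$(ii)$ Since $\kappa\rho=(\eta/\lambda)\,W/\sin\varphi$, we must show that $W/\sin\varphi$ is nondecreasing. We write it as a convolution on an auxiliary sphere $\Sp^3$. Let $g(\varphi)=\lambda\psi(\lambda\cos\varphi)$, which is increasing on $[0,\pi]$ and satisfies $t=g\sin\varphi$. Let $o,z\in\Sp^3$ be at distance $\varphi$. If $w$ is uniform on the geodesic sphere of centre $z$ and radius $\sigma$, then $o\cdot w$ is uniform on $[\cos(\varphi+\sigma),\cos(\varphi-\sigma)]$, by Archimedes' theorem. The mean of $g(d_G(o,w))$ on this sphere is therefore
$$
\frac1{2\sin\varphi\sin\sigma}\int_{\varphi-\sigma}^{\varphi+\sigma}t(\beta)\,d\beta .
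$$
The sphere has area $4\pi\sin^2\sigma$, and $W(\varphi)=\int_0^s\int_{\varphi-\sigma}^{\varphi+\sigma}t(\beta)\,d\beta\,d\sigma$. It follows that
$$
\frac{W(\varphi)}{\sin\varphi}=\Phi(z):=\frac1{2\pi}\int_{\Sp^3}g(d_G(o,w))\,h(d_G(z,w))\,dw,\qquad h(\sigma):=\frac{\mathbf 1_{\{\sigma\leq s\}}}{\sin\sigma}.
$$
The function $h$ is nonincreasing because $s\leq\pi/2$.

We conclude by the classical reflection argument \cite{BT76}. Let $z'$ be farther from $o$ than $z$ is. Let $R$ be the reflection exchanging $z$ and $z'$, and let $U$ be the hemisphere of points closer to $z$ than to $z'$. It contains $o$. Then
$$
\Phi(z')-\Phi(z)=\frac1{2\pi}\int_U\big[g(d_G(o,Rw))-g(d_G(o,w))\big]\big[h(d_G(z,w))-h(d_G(z',w))\big]\,dw ,
$$
and both brackets are nonnegative on $U$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-one} on the sphere}

Since $q$ is even, $\Delta_{x_s}(q)=\Delta_{x_{-s}}(q)$ for every $s$.

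\subsubsection*{Points at distance at most $\pi/2$}

Let $0<s\leq\pi/2$ and let $q$ be smooth, even and log-concave. Averaging over $\pm s$ and using (\ref{eq-W}), we obtain
\begin{equation}\label{eq-delta}
\Delta_{x_s}(q)=\int_{\Sp^n}W'(\varphi)\,q(\Log_\mu y)\,d\M(y).
\end{equation}
Fix $\eta$ and $b$. Regarding $t,\rho\geq0$ for a moment as free variables, set
$$
Q(t,\rho)=\int_{-t}^tq(\tau a+\rho b)\,d\tau,\qquad
P(t,\rho)=\int_{-t}^t(-v\cdot\nabla q)(\tau a+\rho b)\,d\tau .
$$
Property (B) gives $\partial_\rho Q\leq0$. An integration by parts in $\tau$ gives
$$
t\,\partial_tQ+\rho\,\partial_\rho Q-Q=-P .
$$
We now evaluate these functions along the orbit $(t(\varphi),\rho(\varphi))$. Since $W=\kappa t$,
\begin{eqnarray}
W'\,\partial_tQ&=&(\kappa Q)'+\kappa'\,(t\,\partial_tQ-Q)-\kappa\rho'\,\partial_\rho Q\nonumber\\
&=&(\kappa Q)'+(-\kappa')\,P+(\kappa\rho)'\,(-\partial_\rho Q).\label{eq-key}
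\end{eqnarray}
The first term integrates to zero over $[0,\pi]$, because $Q=0$ when $t=0$. The last one is nonnegative by Lemma~\ref{lem-mono}$(ii)$. As $W'$ and $\rho$ are even and $t$ is odd, we get
$$
\int_{-\pi}^\pi W'\,q(ta+\rho b)\,d\varphi=\int_0^\pi W'\,\partial_tQ\,d\varphi\geq\int_0^\pi(-\kappa')\,P\,d\varphi .
$$

We integrate this inequality against $\eta^{n-2}d\eta\,db$. The map $(\varphi,\eta,b)\mapsto ta+\rho b$, for $0<\varphi<\pi$, is a diffeomorphism onto $\{v\in D:v\cdot a>0,\ v\notin\R a\}$. It carries $\eta^{n-2}d\eta\,db\,d\varphi$ to $J\,dv$. By Lemma~\ref{lem-mono}$(i)$, it turns $-\kappa'$ into a positive continuous function $\nu$ on this set. Fubini's theorem now yields (\ref{eq-goal}) with
$$
e(\tau a+\rho b)=\int_{|\tau|}^{\sqrt{\pi^2-\rho^2}}(\nu J)(ta+\rho b)\,dt .
$$
This function is positive on $D\setminus\R a$, and lower semicontinuous there by Fatou's lemma. So Lemma~\ref{lem-smooth} applies.

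\subsubsection*{Points at distance more than $\pi/2$}

Let $0\leq s<\pi/2$ and let $q$ be as in Proposition~\ref{prop-one}. We have $x_{\pi+s}=-x_s$. For $d=d_G(x_s,y)$, this gives
$$
d_G(x_{\pi+s},y)^2-d^2=(\pi-d)^2-d^2=2\pi\arcsin(x_s\cdot y).
$$
Write $y=\cos r\,\mu+\sin r\,\theta$, so that $x_s\cdot y=A+B$ with $A=\cos s\cos r$ and $B=\sin s\sin r\;a\cdot\theta$. We symmetrize under $\theta\mapsto-\theta$ and then pair $r$ with $\pi-r$. This shows that $\Delta_{x_{\pi-s}}(q)-\Delta_{x_s}(q)$ is equal to
$$
\pi\int_{\Sp^{n-1}}\!\int_0^{\pi/2}\big[\arcsin(A+B)+\arcsin(A-B)\big]\big[q(r\theta)-q((\pi-r)\theta)\big]\sin^{n-1}r\,dr\,d\theta .
$$
The first bracket is positive because $A>0$. The second is nonnegative because $q$ is nonincreasing along rays. Hence $\Delta_{x_{\pi-s}}(q)\geq\Delta_{x_s}(q)\geq0$. If $\Delta_{x_{\pi-s}}(q)=0$, the second bracket vanishes almost everywhere. By monotonicity $q$ is then constant along almost every ray of $D$, and we conclude as in Lemma~\ref{lem-smooth}. \qed

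\section{The case of the real projective space}\label{sec-proj}

We now prove Proposition~\ref{prop-one} on $\RP^n$, $n\geq1$. On the sphere, property (B) was applied to segments parallel to $a$. Here it is applied to balls orthogonal to $a$.

We identify $\RP^n$, up to a null set, with the hemisphere $\{\mu\cdot y>0\}$. Every point other than $\mu$ is of the form $x_s$ for some $a$ and some $s\in(0,\pi/2]$. Moreover $d_G(x_s,y)^2=2\ell(x_s\cdot y)$, where $\ell(c)=\frac12\arccos^2|c|$ is Lipschitz. We write $v=\Log_\mu y=ta+v_\perp$ with $v_\perp\perp a$, and $r=|v|$. Then
$$
x_{\pm s}\cdot y=A\pm B,\qquad A=\cos s\cos r,\qquad B=t\,\sin s\;\frac{\sin r}{r}.
$$
For $0<s<\pi/2$, define $\Lambda_s=\ell(A-B)-\ell(A+B)$. This function is odd in $t$ and vanishes on the boundary of the hemisphere. For $t>0$,
\begin{equation}\label{eq-lambda}
\Lambda_s=\int_{|A-B|}^{A+B}\psi(c)\,dc>0 .
\end{equation}

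\begin{lemma}\label{lem-proj}
For fixed $t>0$, the product $\Lambda_s\;r\cot r$ is a nonincreasing function of $r\in(t,\pi/2)$.
\end{lemma}

\begin{proof}
Both $A$ and $B$ decrease with $r$. We have $|A'|\leq\sin r\leq r$ and $|B'|\leq\frac{\sin r}r-\cos r\leq r^2/3\leq r$. So $\alpha=\max(A,B)$ and $\beta=\min(A,B)$ are Lipschitz and nonincreasing, with $|\alpha'|\leq r$. By (\ref{eq-lambda}), $\Lambda_s=\int_{-\beta}^\beta\psi(\alpha+z)\,dz$, where $\alpha+z\in[0,1]$. Lemma~\ref{lem-psi} gives, for almost every $r$,
$$
\frac{d\Lambda_s}{dr}\leq r\int_{-\beta}^\beta|\psi'(\alpha+z)|\,dz\leq\frac{2r}\pi\,\Lambda_s .
$$
On the other hand, $1/\sin z\geq1/z+z/6$ on $(0,\pi)$, so that
$$
\frac d{dr}\log(r\cot r)=\frac1r-\frac2{\sin2r}\leq-\frac{2r}3 .
$$
The result follows from $\pi>3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-one} on $\RP^n$]
Let $q$ be smooth, even and log-concave. The rotation field $X(y)=(\mu\cdot y)\,a-(a\cdot y)\,\mu$ is divergence free, and $\partial_s(x_{\pm s}\cdot y)=\mp X(x_{\pm s}\cdot y)$. Hence
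$$
\partial_s\big[\ell(x_s\cdot y)+\ell(x_{-s}\cdot y)\big]=X\Lambda_s
$$
almost everywhere. We average $\Delta_{x_s}(q)=\Delta_{x_{-s}}(q)$ and integrate by parts on the hemisphere. There is no boundary term, and we obtain
\begin{equation}\label{eq-rp}
\Delta_{x_s}(q)=-\int_0^s\!\!\int\Lambda_\sigma\;X(q\circ\Log_\mu)\,d\M\,d\sigma .
\end{equation}
Differentiating the expression of $\Log_\mu$ and using Lemma~\ref{lem-psi}, we find that in normal coordinates
$$
X=r\cot r\;a+(1-r\cot r)\,\frac t{r^2}\;v .
$$
The inner integral in (\ref{eq-rp}), with its minus sign, is therefore
$$
\int_D\Lambda_\sigma\;r\cot r\;J\,(-\partial_tq)\,dv+\int_D\Lambda_\sigma\,t\;\frac{1-r\cot r}{r^2}\;J\,(-v\cdot\nabla q)\,dv .
$$

We claim that the first term is nonnegative. Its integrand is even, so it is enough to consider $t>0$. By Lemma~\ref{lem-proj}, for fixed $t$ the weight $\Lambda_\sigma\,r\cot r\,J\,\mathbf 1_D$ is a nonnegative nonincreasing function of $|v_\perp|$. It is thus a mixture of indicator functions of balls of $a^\perp$ centred at the origin. By (B), the integral of $-\partial_tq$ over each such ball is nonnegative. When $n=1$ there is no variable $v_\perp$, and we simply use $\partial_tq\leq0$.

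The second term gives (\ref{eq-goal}) with
$$
e(v)=J(v)\,\frac{1-r\cot r}{r^2}\int_0^s t\,\Lambda_\sigma(v)\,d\sigma .
$$
This function is continuous and positive on $D\cap\{t\neq0\}$, and Lemma~\ref{lem-smooth} ends the proof.
\end{proof}

\section{Examples in which the centre is not a mean}\label{sec-ex}

The next result shows that Theorem~\ref{thm-main} depends on the convexity of the level sets, on the exponent two, and on the manifold.

\begin{proposition}\label{prop-ex}${ }$\\
$(i)$ On $\Sp^n$, $n\geq2$, there is a density whose upper level sets are symmetric and star-shaped in normal coordinates at $\mu$, and for which $\mu$ is not an intrinsic mean.\\
$(ii)$ On $\Sp^n$, $n\geq2$, for every $p>2$, there is a positive definite $\Gamma$ such that $\mu$ does not minimize $x\mapsto E[d_G(x,Y)^p]$ when $Y\sim gN(\mu,\Gamma)$.\\
$(iii)$ For every $n\geq12$, there are a flat torus of dimension $n$ and a positive definite $\Gamma$ such that $\mu$ is not an intrinsic mean of $gN(\mu,\Gamma)$.
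\end{proposition}

\begin{proof}
On a compact manifold, a strict inequality $E[d_G(x,Y)^p]<E[d_G(\mu,Y)^p]$ is an open condition for weak convergence. So it suffices to check it for a weak limit of distributions of the required kind.

$(i)$ Let $b\perp a$ be a unit tangent vector. Take $q$ proportional to the indicator function of a double cone with axis $\R b$, and let its aperture tend to zero. In the limit, $Y$ lies on the great circle through $\mu$ and $b$, and $r=d_G(\mu,Y)$ has density proportional to $\sin^{n-1}r$. Thus $E[r]=\pi/2$ and $F(\mu)>\pi^2/4=F(x_{\pi/2})$.

$(ii)$ Take $\Gamma=\varepsilon I+\gamma\,aa^T$, and let $\gamma\to\infty$ and then $\varepsilon\to0$. In the limit $a\cdot Y=0$, and $r$ has density proportional to $r^{-1}\sin^{n-1}r$. The distance $d=d_G(x_s,Y)$ satisfies $\cos d=\cos s\cos r$. Up to a positive constant, the derivative of $E[d^p]$ in $s$ is
$$
\sin s\int_0^\pi\frac{d^{p-1}}{\sin d}\,\cos r\;\frac{\sin^{n-1}r}r\,dr .
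$$
For $s\leq\pi/2$ the integrand is uniformly bounded, since $d\leq\pi/2$ when $r\leq\pi/2$, and $\sin d\geq\sin r$ for all $r$. As $s\to0$, the integral tends to $\int_0^\pi r^{p-2}\cos r\,\sin^{n-2}r\,dr$. Pairing $r$ with $\pi-r$ shows that this limit is negative. So $x_s$ does better than $\mu$ for small $s>0$.

$(iii)$ It is enough to treat $n=12$, and then to take products with circles and block diagonal matrices.

{\em The torus.} Consider the 24 unit vectors of $\R^4$ obtained by permuting the coordinates of $(\pm1,\pm1,0,0)/\sqrt2$. They are the vertices of the regular 24-cell. Write them as $\pm y_1,\dots,\pm y_{12}$, and let $S:\R^{12}\to\R^4$ be the linear map with $Se_i=y_i$. We equip $\R^{12}$ with the scalar product $\langle z,z'\rangle_*=z\cdot z'+Sz\cdot Sz'$ and set
$$
L=\Big\{z\in\Z^{12}:\ \sum_iz_i\mbox{ is even}\Big\},\qquad \M=\R^{12}/L,\qquad\mu=0 .
$$
The domain $D$ is the set of $v$ such that $2\langle v,z\rangle_*<|z|_*^2$ for all $z\in L\setminus\{0\}$.

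{\em The distribution.} For $w\in\R^4$, define $v(w)$ by $\langle v(w),z\rangle_*=w\cdot Sz$ for all $z$. The map $w\mapsto v(w)$ is injective. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of its range, and take $\Gamma=\varepsilon I+\gamma\Pi$. As $\gamma\to\infty$ and then $\varepsilon\to0$, $gN(0,\Gamma)$ converges to the distribution of $v(w)$, where $w$ is uniform on the bounded convex set $K=\{w:v(w)\in D\}$. This set contains the open ball $B$ of radius $\sqrt2$. Indeed, for $w\in B$ and $z\in L\setminus\{0\}$,
$$
2\,w\cdot Sz\leq|w|^2+|Sz|^2<2+|Sz|^2\leq|z|_*^2 .
$$

{\em The competitor.} All the vectors $\pm e_i$ represent the same point $x$ of $\M$, and $|e_i|_*^2=2$. For $w\in K$ we therefore have
$$
d_G(x,v(w))^2-d_G(0,v(w))^2\leq2-2h(w),\qquad h(w):=\max_i|w\cdot y_i| .
$$
It remains to prove that $\int_K(h-1)\,dw>0$. If $w_{(1)}\geq w_{(2)}$ are the two largest of the numbers $|w_i|$, then
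$$
2h(w)^2=(w_{(1)}+w_{(2)})^2\geq w_{(1)}^2+3w_{(2)}^2\geq|w|^2 .
$$
So $h\geq1$ outside $B$, and it suffices to show that the mean of $h$ over $B$ exceeds~1.

Let $Z$ be a standard Gaussian vector of $\R^4$. By the formula for the mean width of a polytope (\cite{Sch14}, Chapters~4 and~5), $\sqrt{2\pi}\,E[h(Z)]$ is the sum, over the edges of the 24-cell, of the length times the normalized external angle. There are 96 edges, all of length one and equivalent under symmetries. The normal cone of the edge from $(1,1,0,0)/\sqrt2$ to $(1,0,1,0)/\sqrt2$ is $\{w_1\geq w_2=w_3\geq|w_4|\}$. It is spanned by the unit vectors $(1,0,0,0)$ and $(1,1,1,\pm1)/2$, whose mutual angles are $\pi/3$. Its solid angle is thus $\omega=3\arccos(1/3)-\pi=0.5512\ldots$ Since $E|Z|=3\sqrt{2\pi}/4$ and the mean of $|w|$ over $B$ is $4\sqrt2/5$, the mean of $h$ over $B$ is
$$
\frac{4\sqrt2}5\cdot\frac{96\,\omega}{4\pi\sqrt{2\pi}}\cdot\frac4{3\sqrt{2\pi}}=\frac{64\sqrt2\,\omega}{5\pi^2}=1.011\ldots>1 .
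$$
\end{proof}

The identification of $\mu$ with the intrinsic mean of $gN(\mu,\Gamma)$ thus does not extend to all symmetric spaces. We do not know the least dimension of a flat torus on which it fails. We have also not settled the case of the complex and quaternionic projective spaces, apart from the projective lines, which are spheres.

\section{Entropy property and estimation}\label{sec-est}

Let $Y_1,\dots,Y_N$ be independent copies of $Y$. We denote by $\widehat\mu^I$ a measurable choice of global minimizer of $x\mapsto\sum_id_G(x,Y_i)^2$, and we set $\Sigma=E[\Log_\mu Y\,(\Log_\mu Y)^T]$.

\begin{theorem}\label{thm-est}
Let $\M$ be a Riemannian product of model spaces, and let $Y\sim gN(\mu,\Gamma)$ with $\Gamma$ positive definite.\\
$(i)$ Among the densities on $\M$ with intrinsic mean $\mu$ and covariance matrix $\Sigma$ at $\mu$, that of $Y$ is the unique maximizer of the entropy $-\int f\log f\,d\M$.\\
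$(ii)$ As $N\to\infty$, $\widehat\mu^I$ converges almost surely to $\mu$.\\
$(iii)$ If $\M$ is the unit sphere $\Sp^n$, $n\geq2$, then the matrix
$$
H=\frac{\tr(\Gamma\Sigma)\,I-\Gamma\Sigma}{n-1}
$$
is symmetric positive definite, and $\sqrt N\,\Log_\mu\widehat\mu^I\stackrel{d}{\to}\mathcal N(0,H^{-1}\Sigma H^{-1})$.
\end{theorem}

The entropy inequality in $(i)$ is Pennec's \cite{Pen06}. What Theorem~\ref{thm-main} adds is that $gN(\mu,\Gamma)$ does satisfy the constraint on the mean. Likewise, the general limit theorems for intrinsic means \cite{BP03,EH19,HLW24} assume uniqueness in order to obtain convergence to a point, and Theorem~\ref{thm-main} verifies this assumption. Statements $(ii)$ and $(iii)$ carry the results of \cite{CLB12} on the intrinsic sample mean from the circle to anisotropic distributions of arbitrary dispersion. As in \cite{EH19,Pal26}, we obtain $(iii)$ from the theory of $M$-estimators.

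\begin{proof}
$(i)$ The density $f_0$ of $Y$ is admissible by Theorem~\ref{thm-main}. For any admissible $f$, Gibbs' inequality gives
$$
-\int f\log f\,d\M\leq-\int f\log f_0\,d\M=\log k+\tfrac12\tr(\Gamma\Sigma),
$$
with equality if and only if $f=f_0$ almost everywhere.

$(ii)$ On a complete manifold, the intrinsic sample mean is strongly consistent as soon as $F$ is finite and has a unique minimizer (\cite{BP03}, Theorem~2.3).

$(iii)$ We use the notation of Section~\ref{sec-sphere}. By (\ref{eq-delta}) and an integration by parts on each orbit,
$$
F(x_s)-F(\mu)=-\int W\;\partial_\varphi(q\circ\Log_\mu)\,d\M .
$$
As $s\to0$, $W/s^2$ converges to $t$ and is bounded by $\pi$. The derivative $\partial_\varphi(q\circ\Log_\mu)$ is bounded by a constant times $r/\sin r$, which is integrable for $n\geq2$. The integral of $|W/s^2-t|\,r/\sin r$ does not depend on $a$. Integrating by parts again, we get, uniformly in $a$,
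$$
F(x_s)-F(\mu)=s^2\int_D t'\,q\,J\,dv+o(s^2).
$$
Let $v_\perp=v-(a\cdot v)a$. By (\ref{eq-ode}), $t'=1-(1-r\cot r)|v_\perp|^2/r^2$. Hence $(n-1)\,t'J=\mathrm{div}(Jv_\perp)$. Since $J$ vanishes on $\partial D$,
$$
\int_D t'\,q\,J\,dv=\frac1{n-1}\int_D v_\perp^T\Gamma v\;q\,J\,dv=a^THa .
$$
The distribution is invariant under sign changes of the coordinates in an orthonormal eigenbasis of $\Gamma$. So $\Sigma$ and $\Gamma\Sigma$ are diagonal in this basis, with positive entries. As $n\geq2$, $H$ is symmetric positive definite.

We now apply Theorem~5.23 of \cite{vdV98}. It concerns a criterion $m_w(y)$ which is Lipschitz in $w$ near $0$, with a square integrable constant, and almost surely differentiable at $0$, with gradient $\dot m$. If $E[m_w(Y)]$ has a second order expansion at its minimizer $0$ with an invertible Hessian $G$, then consistent empirical minimizers satisfy $\sqrt N\,\widehat w\stackrel{d}{\to}\mathcal N(0,G^{-1}E[\dot m\dot m^T]G^{-1})$. Here $m_w(y)=d_G(\exp_\mu w,y)^2$ is $2\pi$-Lipschitz, $\dot m=-2\,\Log_\mu y$ for $y\neq-\mu$, and $G=2H$. Consistency is given by $(ii)$.
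\end{proof}

\end{document}
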